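\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amssymb,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}

\title[Worst rooms and worst doors]{Worst rooms and worst doors for mean field games with concave mobilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which geometry makes a crowd most expensive to evacuate in the viscous optimal control model of Burger, Di Francesco, Markowich and Wolfram. The mobility is smooth and concave and vanishes at zero and at maximal density. The running cost is smooth, convex and nondecreasing. For absorbing exits we prove a polarization inequality for the optimal cost, for every positive noise level and every time horizon. Consequently, if the crowd is rearranged along with the geometry, the ball is a worst room of given volume when the whole boundary is an exit, and a single door is a worst exit of given size on the wall of a ball. The statement on doors also holds for Robin exits of any rate, under an explicit bound on the horizon in terms of the noise. Without such a bound it is false: in the limit of slow doors and correspondingly long horizons, a single door is a best arrangement.
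\end{abstract}

\maketitle

\section{Introduction}

\noindent Evacuation models are often used to compare rooms and arrangements of doors. In the mean field approach of Burger, Di Francesco, Markowich and Wolfram \cite{BDMW} there is a natural number to compare, namely the optimal cost
\begin{equation}\label{e:intro}
U=\inf\ \frac12\int_0^T\!\!\int_\Omega\Big(\frac{|j|^2}{H(\rho)}+E(\rho)\Big)dx\,dt,
\qquad \partial_t\rho+\nabla\cdot j=\frac{\sigma^2}2\Delta\rho .
\end{equation}
Here $H$ is a saturating mobility such as $\rho(1-\rho)$, and $E$ is the cost of staying in the room. The outflux through a door is $\beta\rho$, and $\beta=\infty$ corresponds to an absorbing door. We ask for which room, and for which doors, $U$ is largest. Three lines of earlier work are related to this question:
\begin{enumerate}
\item \textit{Mean field models with congestion or exits}, for which existence, uniqueness and limit theorems are available (cf.\ \cite{BDMW,AL,MS,GM,CJS}). Geometric design for crowd models has been studied numerically (cf.\ \cite{CPT}).
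\item \textit{Symmetrization for scalar elliptic and parabolic equations} (cf.\ \cite{Ta,ALT,BS}), including the optimization of a drift in eigenvalue problems (cf.\ \cite{HNR}). Denzler \cite{De} showed that a cap minimizes the principal eigenvalue of the Laplacian in a ball among absorbing windows of given area.
\item \textit{Symmetrization in optimal transport}. Candau-Tilh, Goldman and Merlet \cite{CGM} rearrange Kantorovich potentials to show that balls maximize the cost of transport to the exterior.
\end{enumerate}
If $H$ and $E$ are linear and the exits are absorbing, the Hopf--Cole transform reduces \eqref{e:intro} to a scalar linear equation, and the methods in (2) apply. For a nonlinear mobility the optimality conditions form a coupled forward-backward system, for which we know of no rearrangement inequality. One obstacle is that a radially decreasing crowd need not stay radially decreasing, since it is steered outwards.

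\noindent We consider $\sigma>0$, a smooth concave saturating mobility $H$, and a smooth convex nondecreasing $E$. The main result is a polarization inequality for $U$ (Theorem \ref{t:pol}). It gives the first two of the following statements, in which the crowd is rearranged along with the geometry (Theorem \ref{t:sym}). The third is Theorem \ref{t:slow}.
\begin{itemize}
\item For absorbing exits and all $\sigma$ and $T$, the ball maximizes $U$ among rooms of given volume whose whole boundary is an exit. In a ball, a single door maximizes $U$ among exits of given size.
\item The statement on doors holds for every finite $\beta$ if $TE'(1)H'(0)\le2\sigma^2$.
\item For $T=\tau/\beta$ and $\beta\to0$, a single door \emph{minimizes} the limit of $\beta U$. In a disc, and for $E'(0)>0$, this limit increases strictly with the number of equal, equally spaced doors of fixed total width.
\end{itemize}
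The reason for the reversal is that a crowd has to be held against a slow door in spite of the noise, and this is cheaper in one place than in several.

\noindent The proof of the polarization inequality uses the adjoint variable together with its counterpart for the time-reversed problem. We show that this pair obeys a maximum principle when $H$ is concave. For linear mobility such a change of variables and its monotonicity are due to Gu\'eant, Lasry and Lions and to Gu\'eant, cf.\ \cite{Gu}. For nonlinear mobilities the time reversal is familiar from macroscopic fluctuation theory \cite{MFT}. We then connect mirror points of the room by fictitious corridors, described by the functional of Bodineau and Derrida \cite{BD}. In the spirit of Rayleigh's shorting method \cite{DS}, we prove that these corridors do not raise the cost of a polarized configuration. They absorb the error made by polarizing the adjoint variable.

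\noindent Section \ref{s:model} sets up the model and the corridors. The rearrangement inequalities are proved in Section \ref{s:analysis}, and Section \ref{s:slow} treats slow doors.

\section{Mathematical Modeling}\label{s:model}

\subsection{Fast Exit and Boundary Conditions}
Let $\Omega\subset\R^d$, $d\ge1$, be a bounded smooth convex domain, $Q=\Omega\times(0,T)$ and $\eps=\sigma^2/2>0$. The maximal density is $1$, and initial densities $\rho_0$ are measurable with values in $[0,1]$. Throughout we assume:
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:H} $H\in C^\infty([0,1])$ is concave, $H(0)=H(1)=0$, and $H>0$ in $(0,1)$.
\item\label{a:E} $E\in C^\infty([0,1])$ is convex and nondecreasing, and $E(0)=0$.
\end{enumerate}
We extend $H$ by zero and set
\[
L=\tfrac12TE'(1),\qquad \ell=2\eps/H'(0).
\]

\noindent An \emph{absorbing exit} is a compact set $K\subset\overline\Omega$. We denote by $V_K$ the closure in $H^1(\Omega)$ of the Lipschitz functions vanishing near $K$. An \emph{exit rate} is a measure $d\mu=k\,dx\,dt+\beta\,dS\,dt$, with bounded functions $k\ge0$ in $Q$ and $\beta\ge0$ on $\partial\Omega\times(0,T)$. The interior rate $k$ only serves to approximate absorbing exits.

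\noindent As in \cite{BDMW} we write $j=\sqrt{H(\rho)}\,w$ with $w\in L^2(Q)^d$. The \emph{state} belonging to $w$ is the function $\rho\in L^2(0,T;V_K)\cap H^1(0,T;V_K^*)$ with $\rho(0)=\rho_0$ in $\Omega\setminus K$ and
\begin{equation}\label{e:state}
\langle\partial_t\rho,\psi\rangle+\int_\Omega\big(\eps\nabla\rho-\sqrt{H(\rho)}\,w\big)\cdot\nabla\psi+\int_\Omega k\rho\psi+\int_{\partial\Omega}\beta\rho\psi=0
\qquad\text{for all }\psi\in V_K.
\end{equation}
The optimal cost is the infimum of $\frac12\int_Q(|w|^2+E(\rho))$. We call it $U(K,\rho_0)$ if $\mu=0$, and $U(\mu,\rho_0)$ if $K=\emptyset$. If $k=0$ we write $\beta$ in place of $\mu$. Thus the model of \cite{BDMW} with doors $\Gamma$ and constant rate $\beta$ has the cost $U(\beta1_\Gamma,\rho_0)$. For $r>0$ we put
\[
K_r=\{x\in\overline\Omega:\dist(x,K)\le r\},\qquad d\mu_{K,r}=(r-\dist(x,K))_+\,dx\,dt.
\]

\subsection{Mirror Images and Corridors}
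Whenever reflections occur, $\Omega$ is symmetric under $x\mapsto\bar x=(-x_1,x_2,\dots,x_d)$. We write $\bar f(x)=f(\bar x)$, and $\int_+$ denotes integration over the part $\{x_1>0\}$ of $\overline Q$. The \emph{polarization} $f^\sharp$ equals $\max(f,\bar f)$ for $x_1\ge0$ and $\min(f,\bar f)$ for $x_1<0$. The opposite polarization is $f_\flat=f+\bar f-f^\sharp$, and sets are polarized through their indicator functions. Passing from $(K,\rho_0)$ to $(K_\flat,\rho_0^\sharp)$ moves the exits to one side and the crowd to the other.

\noindent For $a,b\in(0,1)$ and $z\in\R$ we define
\begin{equation}\label{e:G}
G(a,b,z)=\sup\Big\{jz-\int_0^1\frac{(j+\eps r')^2}{2H(r)}\,d\xi\Big\}.
\end{equation}
The supremum is over $j\in\R$ and $r\in H^1(0,1)$ with $0<r<1$, $r(0)=a$ and $r(1)=b$. The integral is the cost of keeping up a stationary total flux $j$ in a corridor with density profile $r$. Note that $G(a,b,z)=G(b,a,-z)$. We shall also need the functions
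\[
s(\rho)=\int_{1/2}^\rho\frac{2\eps}{H(r)}\,dr,\qquad g(\rho)=\rho s'(\rho).
\]
By \ref{a:H}, $s:(0,1)\to\R$ is an increasing diffeomorphism, $g$ is nondecreasing, and $g\ge\ell$.

\begin{lemma}\label{l:G}
The function $G$ is smooth, concave in $(a,b)$ and convex in $z$. With $y=z+s(a)-s(b)$ the following holds.
\begin{enumerate}[label=(\alph*)]
\item $G_a=\omega z$ and $s'(a)G_z-G_a=\hat\omega y$, where $0\le\omega\le\eps e^{C|z|}$, $0\le\hat\omega\le\eps e^{C|y|}$ and $C=\|H'\|_\infty/(2\eps)$.
\item $G\ge0$ if $z\ge0$ and $y\ge0$.
\item $G(a,b,z)\le\eps\ell\,(1-e^{-z/\ell})(ae^{z/\ell}-b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression in \eqref{e:G} is affine in $z$ and jointly concave in $(j,r)$, which gives the convexity properties. It equals
\[
j\,\frac{z+y}2-\int_0^1\frac{j^2+\eps^2r'^2}{2H(r)}\,d\xi .
\]
This does not decrease if $r$ is truncated to the smallest interval containing $a$, $b$ and a maximum point of $H$. Hence a maximizer exists by the direct method.

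Put $p=(j+\eps r')/H(r)$. The second variation of the integral in \eqref{e:G} is
\[
\int_0^1\Big(\frac{(\delta j+\eps\,\delta r'-pH'(r)\,\delta r)^2}{H(r)}-\frac12p^2H''(r)\,\delta r^2\Big)d\xi .
\]
It is coercive, because $(\delta j,\delta r)\mapsto\delta j+\eps\,\delta r'-pH'(r)\,\delta r$ is an isomorphism from $\R\times H^1_0$ onto $L^2$. So the maximizer is unique, and it depends smoothly on $(a,b,z)$ by the implicit function theorem.

With $\hat p=(j-\eps r')/H(r)$, the Euler--Lagrange equations give
\[
\eps p'=-\tfrac12H'(r)p^2,\qquad \int_0^1p=z,\qquad \eps\hat p'=\tfrac12H'(r)\hat p^2,\qquad\int_0^1\hat p=y .
\]
Thus either $p\equiv0$, or $p$ has the sign of $z$ and $\log|p|$ oscillates by at most $C|z|$. The same holds for $\hat p$ and $y$. We have $G_z=j$, $G_a=\eps p(0)$ and $s'(a)j-\eps p(0)=\eps\hat p(0)$, which proves (a). Statement (b) follows from $G=\frac12\int_0^1H(r)p\hat p$.

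For (c) let $P(\xi)=\ell\frac{d}{d\xi}\log(1+\xi(e^{z/\ell}-1))$. Then $\int_0^1P=z$ and $\eps P'+\frac12H'(0)P^2=0$. Young's inequality and $H(r)\le H'(0)r$ yield
\[
G\le\int_0^1\Big(-\eps r'P+\frac12H'(0)rP^2\Big)d\xi=\eps\big(aP(0)-bP(1)\big),
\]
which is the asserted bound.
\end{proof}

\subsection{Optimality and Time Reversal}
A \emph{density} is a function $\rho\in L^2(0,T;H^1(\Omega))$ with values in $[0,1]$. It is \emph{interior} if it is continuous on $\overline Q$ with values in $(0,1)$. A \emph{potential} is a function $u\in H^1(Q)\cap C(\overline Q)$ with $u(T)=0$. The Lagrangian of the problem with exit rate $\mu$ is
\[
\cL_{\mu,\rho_0}(\rho,u)=\int_\Omega\rho_0u(0)+\int_Q\Big(\rho\,\partial_tu-\eps\nabla\rho\cdot\nabla u-\frac12H(\rho)|\nabla u|^2+\frac12E(\rho)\Big)-\int\rho u\,d\mu .
\]
The adjoint variable of \cite{BDMW} is $-u$.

\noindent We join $x$ and $\bar x$ by corridors, distributed according to a measure $d\nu=c\,dx\,dt+\gamma\,dS\,dt$ with $c,\gamma\ge0$ even in $x_1$. For interior densities let
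\[
\cG_\nu(\rho,u)=\int_+G(\rho,\bar\rho,u-\bar u)\,d\nu .
\]
The functional $\cL_{\mu,\rho_0}-\cG_\nu$ is convex in $\rho$ and concave in $u$, so its critical points are saddle points. Variation of $\rho$ gives
\begin{equation}\label{e:u}
\begin{aligned}
-\partial_tu-\eps\Delta u&=-\tfrac12H'(\rho)|\nabla u|^2+\tfrac12E'(\rho)-ku-c\,\omega\,(u-\bar u),\\
\eps\partial_nu&=-\beta u-\gamma\,\omega\,(u-\bar u),\qquad u(T)=0,
\end{aligned}
\end{equation}
with $\omega$ as in Lemma \ref{l:G}. Variation of $u$ gives $\rho(0)=\rho_0$ and
\begin{equation}\label{e:rho}
\partial_t\rho-\nabla\cdot(\eps\nabla\rho+H(\rho)\nabla u)=-k\rho-cG_z,\qquad
(\eps\nabla\rho+H(\rho)\nabla u)\cdot n=-\beta\rho-\gamma G_z .
\end{equation}
We introduce the reversed potential $v=u+s(\rho)$, for which $\eps\nabla\rho+H(\rho)\nabla u=\frac12H(\rho)\nabla(u+v)$. Multiplying \eqref{e:rho} by $s'(\rho)$ and using \eqref{e:u} and Lemma \ref{l:G}(a), we can replace \eqref{e:rho} by
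\begin{equation}\label{e:v}
\begin{aligned}
\partial_tv-\eps\Delta v&=\tfrac12H'(\rho)|\nabla v|^2-\tfrac12E'(\rho)-k\,(g(\rho)-u)-c\,\hat\omega\,(v-\bar v),\\
\eps\partial_nv&=-\beta\,(g(\rho)-u)-\gamma\,\hat\omega\,(v-\bar v),\qquad v(0)=u(0)+s(\rho_0).
\end{aligned}
\end{equation}
We call \eqref{e:u}, \eqref{e:v} with $\rho=s^{-1}(v-u)$ the \emph{optimality system}. In the \emph{modified system}, $g(\rho)-u$ is replaced by $g(\rho)-u^\sharp$ in both lines of \eqref{e:v}. An exit is always a sink for $u$, but it is a sink for $v$ only if $u\le g(\rho)$ there. This is where the constant $\ell$ enters.

\section{Analysis of the Optimal Cost}\label{s:analysis}

\subsection{Comparison of States}

\begin{lemma}\label{l:state}
Every $w\in L^2(Q)^d$ has a unique state, and $0\le\rho\le1$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $U(K',\rho_0)\le U(K,\rho_0)$ if $K\subset K'$, and $U(K_r,\rho_0)\le U(N\mu_{K,r},\rho_0)$ for all $N>0$.
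\item $U$ is $L$-Lipschitz with respect to $\rho_0$ in $L^1$ and to $\mu$ in total variation.
\item $\limsup_{N\to\infty}U(N\mu_{K,r},\rho_0)\le U(K,\rho_0)$.
\item $U(K_r,\rho_0)\to U(K,\rho_0)$ as $r\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\rho\mapsto\sqrt{H(\rho)}\,w$ is continuous in $L^2(Q)$ and has bounded range, so Schauder's theorem gives a state. Testing with $\rho_-$, $(\rho-1)_+$ and $\rho$ shows that $0\le\rho\le1$ and that $\|\nabla\rho\|_{L^2(Q)}$ is bounded in terms of $\|w\|_{L^2(Q)}$, independently of the exits.

Let $\rho_1,\rho_2$ be states for the same $w$, with exits $(K_i,\mu_i)$ and possibly different initial data. Put $q=\rho_1-\rho_2$ and $B=(\sqrt{H(\rho_1)}-\sqrt{H(\rho_2)})w$, so that $|B|^2\le C|q||w|^2$. Let $\chi:\Omega\to[0,1]$ be Lipschitz, and suppose that $K_2\subset K_1$ or that $\chi$ vanishes near $K_2$. Since $0\le q_+\le\rho_1$, the function $\chi\min(q_+/\delta,1)$ is admissible in both equations; the time derivative is handled by Steklov averaging. When the gradient falls on the second factor, we obtain the term
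\[
\frac1\delta\int_{\{0<q<\delta\}}\chi\,(B-\eps\nabla q)\cdot\nabla q\le C\int_{\{0<q<\delta\}}|w|^2,
\]
and the right-hand side tends to zero with $\delta$. Hence
\begin{equation}\label{e:kato}
\int_\Omega\chi q_+(t)\le\int_\Omega\chi q_+(0)+\int_0^t\!\!\int_{\{q>0\}}(B-\eps\nabla q)\cdot\nabla\chi+(\mu_2-\mu_1)_+(\{q>0\}).
\end{equation}
This remains true if the equation for $\rho_2$ has an additional nonnegative source.

The choice $\chi=1$ gives uniqueness, (i) and (ii), since $E(\rho_1)-E(\rho_2)\le E'(1)q_+$. For the second part of (i), note that $\mu_{K,r}$ is carried by $K_r$, where $q\le0$.

For (iii) let $\rho_1$ belong to $N\mu_{K,r}$ and $\rho_2$ to $K$. Take $\chi=0$ near $K$ and $\chi=1$ outside $K_{r/3}$. The mass balance gives $N\int\rho_1\,d\mu_{K,r}\le|\Omega|$. Hence $q_+\to0$ and $\nabla q_+\rightharpoonup0$ in $L^2$ on $\{\dist(x,K)<r/2\}$. By \eqref{e:kato}, $q_+\to0$ in $L^1(Q)$, and (iii) follows because $w$ is arbitrary.

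For (iv) take almost optimal pairs $(\rho_r,j_r)$ for $K_r$. A subsequence converges weakly in $L^2(0,T;V_K)\times L^2(Q)^d$. The constraint is linear in $(\rho,j)$, and every test function vanishing near $K$ is admissible for small $r$. So the limit is admissible for $K$. The cost in \eqref{e:intro}, with the usual convention where $H=0$, is convex and lower semicontinuous. This gives $U(K,\rho_0)\le\liminf U(K_r,\rho_0)$, and the converse inequality is in (i).
\end{proof}

\subsection{The Optimality System}
We call the data $(\mu,\nu,\rho_0)$ \emph{regular} if $k,\beta,c,\gamma$ are Lipschitz, $\beta$ and $\gamma$ vanish near $t=0$ and $t=T$, and $\rho_0$ is smooth, has values in $(0,1)$ and is constant near $\partial\Omega$. We call them \emph{polarized} if $k=k_\flat$, $\beta=\beta_\flat$ and $\rho_0=\rho_0^\sharp$. We fix $p>d+2$, and solutions are understood in $W^{2,1}_p(Q)^2$.

\begin{lemma}\label{l:exist}
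For regular data, both the optimality system and the modified system have a solution. All solutions satisfy $0\le u\le L$. They are bounded in $W^{2,1}_p(Q)^2$, uniformly when $\nu$ is replaced by $\lambda\nu$, $0\le\lambda\le1$.
\end{lemma}

\begin{proof}
Let $X=C^{1+\alpha,(1+\alpha)/2}(\overline Q)^2$ with $0<\alpha<1-(d+2)/p$. Insert a pair from $X$ into the right-hand sides of the differential equations and boundary conditions. Solve the linear Neumann problem for $u$, and then the one for $v$, using the new $u(0)$. The compatibility conditions hold because the data are regular. By the linear $W^{2,1}_p$ theory \cite[Ch.~IV]{LSU} this defines a compact continuous map $S:X\to X$. By Schaefer's theorem it suffices to bound the fixed points of $\varsigma S$, $0\le\varsigma\le1$. They solve the system with these right-hand sides and $s(\rho_0)$ multiplied by $\varsigma$.

The corridor terms are nonnegative multiples of $\bar u-u$ and $\bar v-v$, so the maximum principle applies with barriers that are even in $x_1$. The barriers $0$ and $\frac12E'(1)(T-t)$ give $0\le u\le L$. Let $f$ be smooth and even with $\partial_nf=1$. Since $g\ge0$ and $E'\geq 0$, a function $C_1(1+t)+C_2f(x)$ is an upper barrier for $v$. Hence $\rho$ stays away from $1$, and $g(\rho)$ is bounded. A barrier of the same form with the opposite sign now bounds $v$ from below.

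It follows that
\[
|\partial_tu+\eps\Delta u|\le C(1+|\nabla u|^2),\qquad|\partial_tv-\eps\Delta v|\le C(1+|\nabla v|^2),\qquad|\partial_nu|+|\partial_nv|\le C .
\]
Bounded solutions of such scalar inequalities with H\"older continuous initial values obey a H\"older estimate up to the boundary, cf.\ \cite[Ch.~V, \S7]{LSU}. We apply it first to $u$ and then to $v$.

On sets bounded in a H\"older norm one has $\|\nabla h\|_{L^{2p}}^2\le\kappa\|h\|_{W^{2,p}}+C_\kappa$ for every $\kappa>0$, cf.\ \cite{Ni}. Put $\mathcal N=\|(u,v)\|_{W^{2,1}_p}$. The boundary data are Lipschitz functions of $(x,t,u,v,\bar u,\bar v)$, so their trace norms are at most $C(1+\|(u,v)\|_X)\le\kappa\mathcal N+C_\kappa$. The linear estimates therefore give
\[
\|u\|_{W^{2,1}_p}\le\kappa\mathcal N+C_\kappa,\qquad\|v\|_{W^{2,1}_p}\le C\|u\|_{W^{2,1}_p}+\kappa\mathcal N+C_\kappa
\]
for every $\kappa>0$. A small $\kappa$ bounds $\mathcal N$.
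\end{proof}

\noindent For $\nu=0$, a solution of the optimality system satisfies
\begin{equation}\label{e:dual}
U(\mu,\rho_0)=\cL_{\mu,\rho_0}(\rho,u)\le\cL_{\mu,\rho_0}(\tilde\rho,u)\qquad\text{for every density }\tilde\rho .
\end{equation}
The inequality is the saddle point property. Testing \eqref{e:state} with $u$ and completing the square shows that a control with state $\tilde\rho$ costs at least $\cL_{\mu,\rho_0}(\tilde\rho,u)$. Equality holds for $w=-\sqrt{H(\rho)}\,\nabla u$, whose state is $\rho$.

\begin{lemma}\label{l:toll}
Fix $K$, $r$ and $c_0$. For regular data with $\mu=N\mu_{K,r}$, $\gamma=0$ and $c\le c_0$, the solutions of either system satisfy $\max_{K_r\times[0,T]}u\to0$ as $N\to\infty$, uniformly in $c$ and in the solution.
\end{lemma}

\begin{proof}
Let $k_1=(r-\dist(\cdot,K))_+$ and $Y=e^{\kappa u}-1$ with $\kappa=\|H'\|_\infty/(2\eps)$. From $0\le u\le L$, Lemma \ref{l:G}(a) and $\kappa ue^{\kappa u}\ge Y$ we get
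\[
-\partial_tY-\eps\Delta Y+(1+Nk_1)Y\le C,\qquad\partial_nY=0,\qquad Y(T)=0,
\]
with $C$ independent of $N$. Hence $Y\le Cf_N$, where $-\eps\Delta f_N+(1+Nk_1)f_N=1$ and $\partial_nf_N=0$. In terms of the reflected Brownian motion $X_t$ with generator $\eps\Delta$,
\[
f_N(x)=\mathbb E_x\int_0^\infty\exp\Big(-t-N\int_0^tk_1(X_{t'})\,dt'\Big)dt .
\]
Since $\Omega$ is convex, every $x\in K_r$ is the vertex of a finite open cone contained in $\Omega\cap\{k_1>0\}$. The Gaussian lower bound for the Neumann heat kernel \cite{LY} gives $\liminf_{t\to0}\mathbb P_x(k_1(X_t)>0)>0$. By Blumenthal's zero-one law and the continuity of paths, almost surely $\int_0^tk_1(X_{t'})\,dt'>0$ for all $t>0$. Thus $f_N\searrow0$ on $K_r$, and the convergence is uniform by Dini's theorem.
\end{proof}

\noindent The next lemma is the maximum principle for the pair $(u,v)$. It does not assert that the density is polarized.

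\begin{lemma}\label{l:order}
Let the data be regular and polarized, and let $(u,v)$ solve the modified system with $u\le\ell$ on the support of $\mu$. Then $u=u^\sharp$ and $v=v^\sharp$. In particular, $(u,v)$ solves the optimality system.
\end{lemma}

\begin{proof}
We work in $\{x_1>0\}$ with $z=u-\bar u$ and $y=v-\bar v$. Since $s(\rho)-s(\bar\rho)=y-z$, every smooth nondecreasing $f$ satisfies $f(\rho)-f(\bar\rho)=A\,(y-z)$ with a bounded function $A\ge0$. We use this for $f=-H'$, $E'$ and $g$.

Subtract the reflected equations from \eqref{e:u} and from the modified \eqref{e:v}. The gradient terms for $z$ are
\[
-\tfrac12H'(\rho)\nabla(u+\bar u)\cdot\nabla z-\tfrac12\big(H'(\rho)-H'(\bar\rho)\big)|\nabla\bar u|^2,
\]
and those for $y$ are analogous, with the opposite sign. The exit terms are
\[
-kz+(\bar k-k)\bar u\qquad\text{and}\qquad-k\big(g(\rho)-g(\bar\rho)\big)+k|z|+(\bar k-k)\big(g(\bar\rho)-\min(u,\bar u)\big),
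\]
and likewise with $\beta$ on the boundary. Here $\bar k\ge k$ and $\bar u\ge0$, and $\bar u\le\ell\le g(\bar\rho)$ wherever $\bar k>0$. The same holds for $\beta$. We arrive at
\begin{align*}
-\partial_tz-\eps\Delta z+b_1\cdot\nabla z+a_1z&\ge A_1(y-z),&\eps\partial_nz+a_2z&\ge0,&z(T)&=0,\\
\partial_ty-\eps\Delta y+b_2\cdot\nabla y+a_3y&\ge A_2(z-y),&\eps\partial_ny+a_4y&\ge A_3(z-y),&y(0)&\ge z(0).
\end{align*}
All coefficients are bounded, $a_i,A_i\ge0$, and $z=y=0$ on $\{x_1=0\}$.

Let $m=\min y\le0$ and $A_0=\|A_1\|_\infty$. The function $m(1-e^{-A_0(T-t)})$ is a subsolution of the scalar problem for $z$. Hence $z\ge\kappa m$ with $\kappa=1-e^{-A_0T}<1$. Then the constant $\kappa m$ is a subsolution of the scalar problem for $y$, so $m\ge\kappa m$. This forces $m=0$, and therefore $y,z\ge0$.
\end{proof}

\begin{prop}[Corridors do not raise the cost]\label{p:short}
Let $(\mu,\nu,\rho_0)$ be regular and polarized. Suppose that for every $\lambda\in[0,1]$ the solutions of the modified system with corridors $\lambda\nu$ satisfy $u\le\ell$ on the support of $\mu$. Then there is an interior density $\rho$ with $\int\rho\,d\mu\le|\Omega|$ such that
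\[
\cL_{\mu,\rho_0}(\rho,\Phi)-\cG_\nu(\rho,\Phi)\le U(\mu,\rho_0)\qquad\text{for every potential }\Phi .
\]
\end{prop}

\begin{proof}
By Lemmas \ref{l:exist} and \ref{l:order}, the functional $\cL_{\mu,\rho_0}-\lambda\cG_\nu$ has a saddle point $(\rho_\lambda,u_\lambda)$ for which $u_\lambda$ and $v_\lambda$ are polarized. Lemma \ref{l:G}(b) gives $\cG_\nu(\rho_\lambda,u_\lambda)\ge0$.

Let $V(\lambda)$ be the saddle value. We use the minimality of $\rho_{\lambda'}$, and then expand the concave functional $(\cL_{\mu,\rho_0}-\lambda\cG_\nu)(\rho_\lambda,\cdot)$ at its critical point $u_\lambda$. For all $\lambda,\lambda'\in[0,1]$ this gives
\begin{align*}
V(\lambda')&\le(\cL_{\mu,\rho_0}-\lambda'\cG_\nu)(\rho_\lambda,u_{\lambda'})\\
&\le V(\lambda)-\frac12\int_QH(\rho_\lambda)|\nabla(u_{\lambda'}-u_\lambda)|^2-(\lambda'-\lambda)\,\cG_\nu(\rho_\lambda,u_{\lambda'}).
\end{align*}
By the bounds of Lemma \ref{l:exist}, it follows that $V$ is Lipschitz and that $\nabla u_{\lambda'}\to\nabla u_\lambda$ in $L^2(Q)$ as $\lambda'\to\lambda$. The functions $u_{\lambda'}-\bar u_{\lambda'}$ are odd and equicontinuous, so they converge uniformly to $u_\lambda-\bar u_\lambda$. Hence the upper right derivative of $V$ at $\lambda$ is at most $-\cG_\nu(\rho_\lambda,u_\lambda)\le0$.

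By \eqref{e:dual} we conclude that $V(1)\le V(0)=U(\mu,\rho_0)$, and we take $\rho=\rho_1$. The bound on $\int\rho\,d\mu$ follows by integrating \eqref{e:rho}, since $G_z(\rho,\bar\rho,u-\bar u)$ is odd in $x_1$.
\end{proof}

\subsection{Polarization}
We now polarize a potential and choose corridors that pay for the resulting error. It is essential that they do not depend on the density.

\begin{lemma}\label{l:test}
Let $\varphi\in W^{2,1}_p(Q)$ be a potential with $0\le\varphi\le L$. Assume that $\beta=0$ or $L\le\ell$. For every $\delta>0$ there are a potential $\Phi$ with $|\Phi-\varphi^\sharp|\le\delta$ and a regular $\nu$, with $\gamma=0$ if $\beta=0$, such that the following holds. For every interior density $\rho$ there is a density $\tilde\rho$ with
\[
\cL_{\beta,\rho_0}(\tilde\rho,\varphi)\le\cL_{\beta_\flat,\rho_0^\sharp}(\rho,\Phi)-\cG_\nu(\rho,\Phi)+\delta .
\]
\end{lemma}

\begin{proof}
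Let $\eta>0$. Put $h(\zeta)=\zeta^2/(2\eta)$ for $|\zeta|\le\eta$, and $h(\zeta)=|\zeta|-\eta/2$ otherwise. In $\{x_1\ge0\}$ define
\[
\zeta=\varphi-\bar\varphi,\quad Z=h(\zeta),\quad\theta=\tfrac12(1+h'(\zeta)),\quad\Phi=\tfrac12(\varphi+\bar\varphi+Z),\quad\bar\Phi=\tfrac12(\varphi+\bar\varphi-Z).
\]
This defines a potential $\Phi$ on $Q$ with $0\le\Phi\le L$ and $|\Phi-\varphi^\sharp|\le\eta$. Extend $\theta\in[0,1]$ evenly and set $\tilde\rho=\theta\rho+(1-\theta)\bar\rho$. Every first derivative in $x$ or $t$ satisfies
\begin{equation}\label{e:mix}
\partial\Phi=\theta\,\partial\varphi+(1-\theta)\,\partial\bar\varphi,\qquad\partial\bar\Phi=(1-\theta)\,\partial\varphi+\theta\,\partial\bar\varphi .
\end{equation}
We compare the two Lagrangians term by term, adding the contributions of $x$ and $\bar x$. All error terms are uniform in $\rho$.

\smallskip
\noindent\textit{Interior terms.} By \eqref{e:mix}, the convexity of $|\cdot|^2$ and $E$, and the concavity of $H$,
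\[
\int_Q\tilde\rho\,\partial_t\varphi=\int_Q\rho\,\partial_t\Phi,\qquad
\int_QH(\tilde\rho)|\nabla\varphi|^2\ge\int_QH(\rho)|\nabla\Phi|^2,\qquad
\int_QE(\tilde\rho)\le\int_QE(\rho).
\]
The two-point rearrangement inequality gives $\int_\Omega\rho_0\varphi(0)\le\int_\Omega\rho_0^\sharp\Phi(0)+O(\eta)$. For the diffusion term we find
\[
-\eps\int_Q\nabla\tilde\rho\cdot\nabla\varphi=-\eps\int_Q\nabla\rho\cdot\nabla\Phi+\int_+m_1(\bar\rho-\rho)\,dx\,dt,
\]
where $m_1=\eps\nabla\theta\cdot\nabla\zeta=\frac{\eps}{2\eta}1_{\{|\zeta|<\eta\}}|\nabla\zeta|^2$. In the last integral we replace $\bar\rho-\rho$ by $\bar\rho-\rho e^{Z/\ell}$. The error is at most $C\int_{\{|\zeta|<\eta\}}|\nabla\zeta|^2$. It tends to zero with $\eta$, because $\nabla\zeta=0$ almost everywhere on $\{\zeta=0\}$.

\smallskip
\noindent\textit{Boundary terms.} These are absent if $\beta=0$, so let $L\le\ell$. Distinguishing the cases $|\zeta|\ge\eta$ and $|\zeta|<\eta$, we see that $\tilde\rho\varphi=\theta\rho\Phi+(1-\theta)\bar\rho\bar\Phi+O(\eta)$ on both sides of the mirror. Therefore
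\[
\int(\beta_\flat\rho\Phi-\beta\tilde\rho\varphi)\,dS\,dt=\int_+D\,(\bar\rho\bar\Phi-\rho\Phi)\,dS\,dt+O(\eta),
\]
where $D=\theta\beta+(1-\theta)\bar\beta-\min(\beta,\bar\beta)\ge0$. The function $\xi e^{-\xi/\ell}$ increases on $[0,\ell]$, so $\Phi\ge\bar\Phi e^{Z/\ell}$ in $\{x_1>0\}$. The integrand on the right is thus at most $m_2(\bar\rho-\rho e^{Z/\ell})$, with $m_2=D\bar\Phi\ge0$.

\smallskip
\noindent\textit{Choice of the corridors.} Let $dm=m_1\,dx\,dt+m_2\,dS\,dt$. For a small $\eta\le\delta/3$, which we now fix, we have shown
\begin{equation}\label{e:err}
\cL_{\beta,\rho_0}(\tilde\rho,\varphi)\le\cL_{\beta_\flat,\rho_0^\sharp}(\rho,\Phi)+\int_+(\bar\rho-\rho e^{Z/\ell})\,dm+\frac\delta3,\qquad Z=\Phi-\bar\Phi .
\end{equation}
Add $\kappa x_1(T-t)$ to $\Phi$ and change $Z$ accordingly. This alters the right-hand side by $O(\kappa)$, uniformly in $\rho$, since $\int_\Omega\partial_1\rho=\int_{\partial\Omega}\rho n_1$ is bounded. For a small $\kappa>0$ we obtain \eqref{e:err} with error $2\delta/3$, and now $Z>0$ for $x_1>0$, $t<T$.

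We can therefore approximate $m$ in total variation by measures $\eps\ell(1-e^{-Z/\ell})\,\nu$, where $c,\gamma\ge0$ are Lipschitz with compact support in $\{x_1>0,\ 0<t<T\}$. We extend $c$ and $\gamma$ evenly, and we take $\gamma=0$ if $\beta=0$. By Lemma \ref{l:G}(c), the integral in \eqref{e:err} is at most $-\cG_\nu(\rho,\Phi)+\delta/3$ for a sufficiently good approximation.
\end{proof}

\begin{thm}[Polarization inequality]\label{t:pol}
Let \ref{a:H} and \ref{a:E} hold, let $\sigma,T>0$, and let $\Omega$ be bounded, smooth, convex and symmetric in $x_1$. Let $0\le\rho_0\le1$.
\begin{enumerate}[label=(\alph*)]
\item For every compact $K\subset\overline\Omega$ we have $U(K,\rho_0)\le U(K_\flat,\rho_0^\sharp)$.
\item If $TE'(1)H'(0)\le2\sigma^2$, then $U(\beta,\rho_0)\le U(\beta_\flat,\rho_0^\sharp)$ for every bounded boundary rate $\beta\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{l:state}(ii) we may assume that $\beta$, $\beta_\flat$, $\rho_0$ and $\rho_0^\sharp$ are regular. For the initial data, use functions $\frac12+\sum_i(a_i-\frac12)\chi_i$ with $0<a_i<1$, where the $\chi_i$ form a finite symmetric family of cut-off functions with disjoint supports in $\Omega\setminus\{x_1=0\}$. This class is dense and closed under polarization.

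(b) The hypothesis says that $L\le\ell$. Let $\varphi$ be the potential in \eqref{e:dual} for the data $(\beta,\rho_0)$, and take $\Phi$ and $\nu$ from Lemma \ref{l:test}. Since all solutions satisfy $u\le L\le\ell$, Proposition \ref{p:short} applies to $(\beta_\flat,\nu,\rho_0^\sharp)$ and provides a density $\rho$. Then
\[
U(\beta,\rho_0)\le\cL_{\beta,\rho_0}(\tilde\rho,\varphi)\le\cL_{\beta_\flat,\rho_0^\sharp}(\rho,\Phi)-\cG_\nu(\rho,\Phi)+\delta\le U(\beta_\flat,\rho_0^\sharp)+\delta ,
\]
and $\delta>0$ is arbitrary.

(a) Fix $r,\delta>0$. By Lemma \ref{l:toll} there is $N_0$ such that the potential $\varphi$ in \eqref{e:dual} for $(N_0\mu_{K,r},\rho_0)$ satisfies $\varphi\le\delta$ on $K_r$.

We claim that $\varphi^\sharp\le\delta$ on $(K_\flat)_r$. Let $|x-x'|\le r$ with $x'\in K_\flat$. If $x'$ and $\bar x'$ both lie in $K$, then $x,\bar x\in K_r$. Otherwise $x_1'<0$ and one of $x',\bar x'$ lies in $K$, so one of $x,\bar x$ lies in $K_r$. This suffices if $x_1\le0$. If $x_1>0$, then $|\bar x-x'|\le|x-x'|$, and again $x,\bar x\in K_r$. This proves the claim.

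Take $\Phi$ and $\nu$ from Lemma \ref{l:test} with $\beta=0$. Then $\Phi\le2\delta$ on $(K_\flat)_r$. Now that $\nu$ is fixed, put $\mu_N=N\mu_{K_\flat,r}$. The data $(\mu_N,\nu,\rho_0^\sharp)$ are polarized, because $\dist(\bar x,K_\flat)\le\dist(x,K_\flat)$ for $x_1>0$. By Lemma \ref{l:toll}, Proposition \ref{p:short} applies to them for all large $N$. With the density $\rho$ it provides, Lemma \ref{l:state}(i) and \eqref{e:dual} give
\begin{align*}
U(K_r,\rho_0)&\le\cL_{N_0\mu_{K,r},\rho_0}(\tilde\rho,\varphi)\le\cL_{0,\rho_0}(\tilde\rho,\varphi)\\
&\le\cL_{\mu_N,\rho_0^\sharp}(\rho,\Phi)-\cG_\nu(\rho,\Phi)+\int\rho\Phi\,d\mu_N+\delta\\
&\le U(\mu_N,\rho_0^\sharp)+2\delta|\Omega|+\delta .
\end{align*}
Let $N\to\infty$, then $\delta\to0$, then $r\to0$, and use Lemma \ref{l:state}(iii) and (iv).
\end{proof}

\subsection{Worst Rooms and Worst Doors}
Let $f^*$ denote the Schwarz symmetrization, a Steiner symmetrization, or the cap symmetrization of $f\ge0$. The last one rearranges $f$ on each sphere around the origin into a nonincreasing function of the angle to a fixed direction $e$.

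\noindent We use the following theorem of Van Schaftingen \cite{VS1}, see also \cite{BS,VS2}. For each of these symmetrizations there is a sequence of half-spaces such that the iterated polarizations $f_n$ of any nonnegative $f\in L^q(\R^d)$, $1\le q<\infty$, converge to $f^*$ in $L^q$. The convergence is uniform if $f$ is continuous with compact support. In the cap case all mirrors pass through the origin. By extension, the result then also applies to functions on a centered ball or sphere.

\noindent For a bounded open set $D$, let $U_D(\rho_0)$ be the optimal cost when all of $\partial D$ is absorbing, that is, with $H^1_0(D)$ in place of $V_K$. It equals $U(\overline\Omega\setminus D,\rho_0)$ for any ball $\Omega\supset\overline D$.

\begin{thm}[Worst rooms and worst doors]\label{t:sym}
Let \ref{a:H} and \ref{a:E} hold, let $\sigma,T>0$ and $0\le\rho_0\le1$.
\begin{enumerate}[label=(\alph*)]
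\item Let $D\subset\R^d$ be bounded and open, and $\rho_0=0$ outside $D$. For Schwarz and Steiner symmetrization we have $U_D(\rho_0)\le U_{D^*}(\rho_0^*)$.
\item Let $\Omega$ be a centered ball, $d\ge2$, and let $\Gamma\subset\partial\Omega$ be closed with positive area. Let $\Gamma^*$ be the closed cap of the same area around the direction $-e$, and $\rho_0^*$ the cap symmetrization towards $e$. Then $U(\Gamma,\rho_0)\le U(\Gamma^*,\rho_0^*)$.
\item If in addition $TE'(1)H'(0)\le2\sigma^2$ in (b), then $U(\beta1_\Gamma,\rho_0)\le U(\beta1_{\Gamma^*},\rho_0^*)$ for every constant $\beta>0$.
\end{enumerate}
\end{thm}

\noindent A uniform crowd stays uniform in (a), and a radial crowd is unchanged in (b) and (c). In these cases only the geometry varies.

\begin{proof}
(a) Let $f=\dist(\cdot,\R^d\setminus D)$ and $r>0$. The iterated polarizations of $\{f>r\}$ are the sets $\{f_n>r\}$, and for large $n$ they lie in $\{f^*>0\}=D^*$. Apply Theorem \ref{t:pol}(a) at each step, in a large ball centered on the mirror, and then Lemma \ref{l:state}(i). This gives
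\[
U_{\{f>r\}}(\rho_0)\le U_{\{f_n>r\}}((\rho_0)_n)\le U_{D^*}((\rho_0)_n).
\]
Let $n\to\infty$ and then $r\to0$, using Lemma \ref{l:state}(ii) and (iv).

(b) Let $f=\dist(\cdot,\Gamma)$ on $\overline\Omega$. Then $f^*=0$ on $\Gamma^*$, so $\Gamma^*\subset\{f_n\le r\}$ for large $n$. Hence $U(\{f\le r\},\rho_0)\le U(\Gamma^*,(\rho_0)_n)$, and we conclude as before.

(c) The iterated opposite polarizations of $1_\Gamma$ are $1-(1-1_\Gamma)_n$, and they converge to $1_{\Gamma^*}$ in $L^1(\partial\Omega)$. Apply Theorem \ref{t:pol}(b) and Lemma \ref{l:state}(ii).
\end{proof}

\section{Slow Doors}\label{s:slow}

\noindent We now show that Theorem \ref{t:sym}(c) needs a restriction on the parameters. Let $\Omega$ be a centered ball, $d\ge2$, and let $\Gamma\subset\partial\Omega$ be closed with positive area. We fix $\tau>0$ and a crowd of mass $M_0=\int_\Omega\rho_0>0$. We choose $T=\tau/\beta$, which is the time scale on which the room empties.

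\subsection{The Limit Problem}
Define the convex functionals
\[
F_0(\rho)=\frac{\eps^2}2\int_\Omega\frac{|\nabla\rho|^2}{H(\rho)},\qquad F(\rho)=F_0(\rho)+\frac12\int_\Omega E(\rho).
\]
The term $F_0$ is the cost of holding the profile $\rho$ at rest against the noise. For a density on $\Omega\times(0,\tau)$ put
\[
M(t)=\int_\Omega\rho(t),\qquad\Lambda(t)=M(t)+\int_0^t\!\!\int_\Gamma\rho .
\]
We call $\rho$ \emph{admissible} if, up to a null set of times, $\Lambda$ is nondecreasing and $\Lambda\ge M_0$. This allows mass to be added, but it can leave only through $\Gamma$. Let $W(\Gamma)$ be the infimum of $\int_0^\tau F(\rho(t))\,dt$ over admissible densities. It depends on $\rho_0$ only through $M_0$.

\begin{prop}\label{p:limit}
For $T=\tau/\beta$ we have $\beta\,U(\beta1_\Gamma,\rho_0)\to W(\Gamma)$ as $\beta\to0$. The infimum $W(\Gamma)$ is attained by a density with $\Lambda\equiv M_0$.
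\end{prop}

\begin{proof}
After rescaling time, $\beta U$ is the infimum of the cost \eqref{e:intro} on $(0,\tau)$ subject to
\begin{equation}\label{e:scaled}
\beta\langle\partial_t\rho,\psi\rangle+\int_\Omega(\eps\nabla\rho-j)\cdot\nabla\psi+\beta\int_\Gamma\rho\psi=0\qquad\text{for all }\psi\in H^1(\Omega).
\end{equation}

\noindent\textit{Lower bound.} Comparison with $j=0$ and the test function $\psi=\rho$ show that almost optimal pairs are bounded in $L^2(0,\tau;H^1)\times L^2$. Let $(\rho,j)$ be a weak limit along a sequence realizing $\liminf\beta U$. The choice $\psi=1$ gives $\Lambda\equiv M_0$. Moreover, for almost every $t$ we have $\int_\Omega(\eps\nabla\rho-j)\cdot\nabla\psi=0$ for all $\psi\in H^1(\Omega)$. Choose $\psi$ with $\nabla\psi=\eps\nabla\rho/(H(\rho)+\kappa)$, use the Cauchy--Schwarz inequality and let $\kappa\to0$. This yields $F_0(\rho)\le\frac12\int_\Omega|j|^2/H(\rho)$. By lower semicontinuity,
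\begin{equation}\label{e:lower}
W(\Gamma)\le\int_0^\tau F(\rho)\,dt\le\liminf_{\beta\to0}\beta U .
\end{equation}

\noindent\textit{Upper bound.} Let $\rho$ be admissible with finite cost. Let $\rho_0'$ be smooth on $\overline\Omega$, with values in $(0,1)$ and mass at most $M_0$. Extend $\rho$ by $\rho_0'$ to negative times. Convolve in time with a mollifier supported in $(0,\delta)$, multiply by $1-\delta$ and add $\delta/2$. The resulting density $\rho^\delta$ is smooth in time and has values in $[\delta/2,1-\delta/2]$. It satisfies $|\rho^\delta(0)-\rho_0'|\le\delta$ and
\[
f(t):=\frac1{|\Omega|}\Big(\int_\Omega\partial_t\rho^\delta+\int_\Gamma\rho^\delta\Big)\ge0,\qquad\int_0^\tau F(\rho^\delta)\,dt\le\int_0^\tau F(\rho)\,dt+C(\rho_0')\,\delta ,
\]
the latter by convexity. Solve the Neumann problem
\[
\int_\Omega\nabla q\cdot\nabla\psi=\int_\Omega(\partial_t\rho^\delta-f)\psi+\int_\Gamma\rho^\delta\psi\qquad\text{for all }\psi\in H^1(\Omega),
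\]
and set $j=\eps\nabla\rho^\delta+\beta\nabla q$. Then $(\rho^\delta,j)$ solves \eqref{e:scaled} with the source $\beta f\ge0$. By \eqref{e:kato}, the state with control $w=j/\sqrt{H(\rho^\delta)}$ and initial value $\rho^\delta(0)$ lies below $\rho^\delta$. Together with Lemma \ref{l:state}(ii) this gives
\[
\limsup_{\beta\to0}\beta U\le\int_0^\tau F(\rho^\delta)\,dt+\frac\tau2E'(1)\,\|\rho^\delta(0)-\rho_0\|_{L^1}.
\]
Let $\delta\to0$ and then $\rho_0'\to\rho_0$ in $L^1$. We obtain $\limsup\beta U\le W(\Gamma)$, and the density in \eqref{e:lower} is a minimizer.
\end{proof}

\subsection{One Door vs.\ Several Doors}
For $d=2$ fix $\vartheta_0\in(0,2\pi)$. Let $\Gamma_n$ consist of $n$ closed arcs of angle $\vartheta_0/n$, centered at the multiples of $2\pi/n$.

\begin{thm}[Reversal for slow doors]\label{t:slow}
Let \ref{a:H} and \ref{a:E} hold, let $\sigma,\tau,M_0>0$, and let $\Omega$ be a ball, $d\ge2$.
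\begin{enumerate}[label=(\alph*)]
\item $W(\Gamma^*)\le W(\Gamma)$, where $\Gamma^*$ is a cap with the same area as $\Gamma$.
\item If $d=2$ and $E'(0)>0$, then $W(\Gamma_1)<W(\Gamma_2)<W(\Gamma_3)<\cdots$.
\end{enumerate}
In the situation of (b), let $n\ge2$ and let $\rho_0,\rho_0'$ be any two initial densities of mass $M_0$. Then $U(\beta1_{\Gamma_1},\rho_0')<U(\beta1_{\Gamma_n},\rho_0)$ for $T=\tau/\beta$ and all sufficiently small $\beta$.
\end{thm}

\begin{proof}
The last assertion follows from (b) and Proposition \ref{p:limit}.

(a) Let $\rho$ be admissible for $\Gamma$. Polarize $\rho(t)$ and $\Gamma$ repeatedly, this time both \emph{towards} the center of $\Gamma^*$. Each step preserves $M$, $F$ and the $H^1$ norm, and it does not decrease the outflux $\int_\Gamma\rho$. The iterates converge weakly in $H^1$ to the cap symmetrization $\rho^*(t)$, so their traces converge in $L^2$. Hence $F(\rho^*)\le F(\rho)$ and $\int_{\Gamma^*}\rho^*\ge\int_\Gamma\rho$. In particular, $\rho^*$ is admissible for $\Gamma^*$.

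(b) Let $m=n+1$, and let $\rho$ be a minimizer for $\Gamma=\Gamma_m$ with $\Lambda\equiv M_0$. By convexity we may assume that it is invariant under rotation by $2\pi/m$. In polar coordinates, $\rho(r,n\vartheta/m,t)$ is admissible for $\Gamma_n$. This substitution multiplies the angular part of $F_0$ by $(n/m)^2$ and preserves the rest of $F$. Hence $W(\Gamma_n)<W(\Gamma_m)$ unless $\rho(t)$ is radial for almost every $t$.

Suppose that $\rho$ is radial, with boundary value $a(t)$, so that $M'=-|\Gamma|a$. Let $t_*=\sup\{t<\tau:M(t)>0\}$. In each of the following cases we construct a cheaper admissible density.

\smallskip
\noindent\textit{Case 1: $a<1$ on a subset of $(0,t_*)$ of positive measure.} Put $\chi=r^m\cos m\vartheta$, so that $\int_\Gamma\chi>0$. For small $\eta>0$ let
\[
\rho_\eta=\rho+\eta\chi\rho(1-\rho)\quad\text{if }a(t)>0,\qquad\rho_\eta=(1-\eta)\rho+\eta\frac{M}{|\Omega|}\quad\text{if }a(t)=0 .
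\]
Both choices preserve the mass and the range $[0,1]$, and
\[
F(\rho_\eta)\le F(\rho)+C\eta^2(1+F(\rho)).
\]
For the second choice this follows from convexity and Jensen's inequality. For the first, $H(\rho)/H(\rho_\eta)$ is a smooth function of $(\rho,\eta\chi)$, because the zeros of $H$ are simple. We can therefore expand in $\eta$, and the linear term vanishes since $\chi$ and $\partial_r\chi$ have mean zero on circles.

The outflux $R=\int_\Gamma\rho_\eta$ equals $|\Gamma|a+\eta h(t)$. Here $h\ge0$ is bounded, and $\int_0^{t_1}h>0$ for some $t_1<t_*$. On $(0,t_1)$ the mass $M$ is bounded away from zero. There we solve
\[
e'=\eta h-\frac RM\,e,\qquad e(0)=0,
\]
and we set $e=0$ afterwards. Then $0\le e\le C\eta$ and $\int_0^{t_1}e\ge c\eta$ with $c>0$. Multiply $\rho_\eta$ by $1-e/M$ on $(0,t_1)$. The new density is admissible: its function $\Lambda$ equals $M_0$ on $(0,t_1)$, jumps upwards at $t_1$, and is nondecreasing afterwards. The multiplication does not increase $F_0$, since $H(\lambda\rho)\ge\lambda H(\rho)$ for $0\le\lambda\le1$. It lowers $\int_\Omega E$ by at least $E'(0)e$. Altogether the cost changes by at most $C\eta^2-\frac12cE'(0)\eta$, which is negative for small $\eta$.

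\smallskip
\noindent\textit{Case 2: $a=1$ almost everywhere on $(0,t_*)$.} Then $M=M_0-|\Gamma|t$ on this interval. The trace and Poincar\'e inequalities and $H(\rho)\le H'(0)\rho$ give
\[
1-\frac M{|\Omega|}\le C\int_\Omega|\nabla\rho|\le C\sqrt{M\,F_0(\rho)} .
\]
Since $F_0(\rho)$ is integrable in time, $M$ cannot vanish at $t_*$. Thus $t_*=\tau$, and $F_0(\rho)\ge c>0$ near $\tau$. On $(\tau-\eta,\tau)$ replace $\rho$ by the constant $M(\tau-\eta)/|\Omega|$. The new density is admissible and saves at least $c\eta$ in $F_0$. By Jensen's inequality the running cost grows by at most $C\eta^2$. Again the cost decreases for small $\eta$.
\end{proof}

\section*{Conclusion}
\noindent For concave saturating mobilities and absorbing exits, the optimal evacuation cost increases under the same rearrangements as the heat content of a domain. The order behind this is carried by the adjoint variable and its time reversal. With the Robin condition of \cite{BDMW} the answer depends on the parameters. On the wall of a ball, a single door is a worst choice if $TE'(1)H'(0)\le2\sigma^2$, and a best choice in the slow-door limit.

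\noindent We have not determined the cases of equality in Theorems \ref{t:pol} and \ref{t:sym}, nor the extremal doors between the two regimes, and we do not claim that the constant $2$ is optimal. Concavity of $H$ is used both in the saddle point structure and in the maximum principle, so the Hughes mobility $\rho(1-\rho)^2$ is not covered.

\end{document}
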